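# Distributed Networked Multi-task Learning: A Short Proof of Corrected Convergence Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the two-timescale convergence theorem of Hong and Garcia for distributed multi-task learning. Both of its inequalities are false as printed. One omits the bias caused by the task penalty, and the other omits the initial error and the effect of the ridge target. We restore these terms, correct two constants, and give a short proof of the resulting theorem and its finite-time versions. A maximum principle handles the inner problem on any directed network, and the signs of two traces handle the outer problem. Exactly solvable examples show that the corrections are needed.

## I. Introduction

When data streams are collected at many sites, pooling them may be costly or prohibited. The sites can instead fit local models and exchange parameters. If their tasks are related but different, they must also learn how the tasks are related.

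Hong and Garcia [1] proposed a Distributed and Asynchronous algorithm for Multi-task Learning (DAMTL) for this purpose. Nodes estimate linear models (the *inner* problem), while one messenger per group estimates a task precision matrix (the *outer* problem). Their Theorems 1 and 2 are finite-time bounds for a diffusion model of the algorithm. Their main result, Theorem 3, combines the two into long-run bounds.

The closest earlier analysis is the single-task study [2]. It uses the slowest data rate, and its decay rate involves network connectivity only for the disagreement between nodes. Both features agree with the corrections below. The bias caused by a fixed multi-task penalty is analyzed in [3], and a two-phase method with a learned task graph in [4]. We know of no other proof or correction of the theorems in [1].

**The main theorem of [1] cannot be proved as printed, because it is false.** In this paper we give a counterexample and prove a corrected theorem for the same dynamics, allowing directed graphs, unequal rates and correlated noise. The corrected theorem restores the omitted terms and replaces the fastest data rate by the slowest. It also removes an extra factor of two from the convexity constant and claims no gain from connectivity.

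The proof rests on two observations.

1. The gradient noise covariance at each node equals its Hessian. At the node and direction of largest mean-square error, consensus can only reduce the error. The network therefore reduces to one scalar differential inequality.
2. In the outer problem, the two terms that would require bounds on the precision estimate and its inverse are nonpositive. They can be discarded.

These observations replace the Laplacian spectral estimate, the Schur–Horn argument, the variance calculation for the empirical covariance, the induction on traces and the inverse-norm estimates of [1].

The individual tools are known. We use Itô's formula as in [1], [2]. Maximizing over nodes is the idea behind the block maximum norm [5], and testing at an extremal eigenvector is familiar from tensor maximum principles [6]. For a single learner, it is known that equality of noise covariance and Hessian makes the stationary covariance isotropic [7].

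Section II describes the model, Section III states the bounds, and Section IV gives the examples. The proofs are in the Appendix and use no result of [1].

## II. Data and Processing Model

### A. Data Model

Node $i\in\{1,\dots,N\}$ observes
$$\mathbf y_{i,k}=X_i\mathbf w_i^*+\varepsilon_{i,k}+\Lambda_i\xi_k,\qquad \mathbf w_i^*\in\mathbb R^p .$$
The individual noise $\varepsilon_{i,k}$ and the common noise $\xi_k$ are independent and centered, with covariances $\sigma_i^2I$ and $I$. The matrix $\Lambda_i$ is diagonal. The least-squares loss is weighted by the inverse of $\Omega_i=\sigma_i^2I+\Lambda_i^2$, so its Hessian is $H_i=X_i^\top\Omega_i^{-1}X_i$, assumed positive definite.

The two parts of the gradient noise have covariances $\Upsilon_i=\sigma_i^2X_i^\top\Omega_i^{-2}X_i$ and $\Xi_i=X_i^\top\Omega_i^{-1}\Lambda_i^2\Omega_i^{-1}X_i$. Hence
$$\Upsilon_i+\Xi_i=H_i. \tag{1}$$
If $X_i$ is resampled at every step, these three matrices are replaced by their expectations, and (1) still holds.

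### B. Task Relationship Model

The nodes form $q\ge2$ groups $\mathcal G_l$, and $\mathbf w_i^*$ is constant on each group. The consensus weights $a_{ij}\ge0$ vanish between groups and need not be symmetric. Their Laplacian is $L$. The true task covariance is $\Sigma\succ0$, and $\Theta_*=\Sigma^{-1}$. The ground truth and the initial states are fixed.

Messenger $l$ holds a possibly outdated copy of $\mathbf W_t=[\mathbf w_{1,t},\dots,\mathbf w_{N,t}]$. Subtracting the average column from this copy gives $\mathbf W^c_{l,t}$. The empirical covariance is $S_{l,t}=\frac1p(\mathbf W^c_{l,t})^\top\mathbf W^c_{l,t}$.

### C. Continuous Time Approximation

Like the theorems of [1], ours concern the diffusion model [1, (12)]. With $\mathbf e_{i,t}=\mathbf w_{i,t}-\mathbf w_i^*$ and $\omega_{ij}=\delta_1\varpi_ia_{ij}$, it reads
$$d\Theta_{l,t}=-\varphi_l\hat\beta_t\big(S_{l,t}-\Theta_{l,t}^{-1}+b_t(\Theta_{l,t}-T_t)\big)dt+\hat\beta_t\varkappa_l\,dM_{l,t}, \tag{2}$$
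$$d\mathbf e_{i,t}=\Big(-\mu_iH_i\mathbf e_{i,t}+\sum_j\omega_{ij}(\mathbf e_{j,t}-\mathbf e_{i,t})-\mathbf f_{i,t}\Big)dt+\tau_i\,dZ_{i,t}. \tag{3}$$
For $i\in\mathcal G_l$, the task penalty term $\mathbf f_{i,t}$ is the $i$th column of $2\delta_2\phi_i\mathbf W^c_{l,t}\Theta_{l,t}$.

Here $\mu_i,\varpi_i,\phi_i,\varphi_l>0$ are update rates and $\delta_1,\delta_2\ge0$ are penalty weights. The inner and outer stepsizes are $\gamma$ and $\beta\hat\beta_t$. We have $\tau_i^2=\gamma\mu_i$ and $\varkappa_l^2=\iota_l^2\beta\varphi_l$, where $\iota_l$ is the outer noise level. The functions $\hat\beta_t,b_t\ge0$ are deterministic and nonincreasing. The ridge target $T_t$ is deterministic, symmetric and bounded.

By (1), $Z_i$ is a Brownian motion with covariance $H_i$. The $Z_i$ may be correlated. In [1], $M_l$ has independent standard Brownian entries. We need only that it is a continuous martingale whose entries have total quadratic variation rate at most $N^2$, so it may also be symmetrized or stopped. All processes are progressively measurable for a common filtration, and the results apply to any solution on $[0,\infty)$.

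## III. Convergence Analysis

The measures of regularity and consistency are
$$U_t=\frac12\sum_{i=1}^N\|\mathbf e_{i,t}\|^2,\qquad V_t=\frac1{2q}\sum_{l=1}^q\|\Theta_{l,t}-\Theta_*\|_F^2 .$$

### A. Preliminary

Let $\phi,\varphi,\varkappa,\iota$ be the maxima of the corresponding indexed quantities. Set
$$\mu=\min_i\mu_i,\qquad \kappa=\min_i\lambda_{\min}(H_i),\qquad c=2\mu\kappa .$$
We use three assumptions.

- **(A1)** Each $\Theta_{l,t}$ is symmetric positive definite.
- **(A2)** $\Sigma\preceq P_tI$ and $\mathbb E[S_{l,t}]\preceq P_tI$, with $P=\sup_tP_t<\infty$.
- **(A3)** $r^2:=\sup_{i,t}\mathbb E\|\mathbf f_{i,t}\|^2<\infty$.

These ask no more than [1] does. That paper assumes $\|\Theta_{l,t}\|_F\le O$, $\|\Theta_{l,t}^{-1}\|_F\le Q$, a bound $F$ on the fourth moments of the entries of $\mathbf W^c_{l,t}$, and $\tilde pI\preceq\Sigma_t\preceq P_tI$ with $\tilde p>0$. Its symbol $\Sigma_t$ denotes both the true covariance and $\mathbb E[S_{l,t}]$, and (A2) records the two upper bounds. The lower bound cannot apply to $\mathbb E[S_{l,t}]$, since $S_{l,t}\mathbf 1=0$.

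The bounds $O$ and $Q$ imply (A1) whenever it holds at time zero (Appendix F). Also, $\mathbb E\|\mathbf W^c_{l,t}\|_F^2=p\operatorname{tr}\mathbb E[S_{l,t}]\le NpP$, so the bound $O$ gives (A3) with
$$r^2\le4Np\,\delta_2^2\phi^2O^2P. \tag{4}$$

The decay rates in [1] include a multiple of $\delta_1\lambda_2$, where $\lambda_2$ is the second smallest Laplacian eigenvalue. The matrix $L$ has at least two diagonal blocks, so its $\lambda_2$ is zero. Section IV-B shows that no positive value can be substituted.

### B. Regularity

Let $\mathcal L=\delta_1\operatorname{diag}(\varpi_i)L$, and let $\chi$ be the supremum over $t\ge0$ of the largest column sum of $e^{-t\mathcal L}$. This matrix is stochastic and block diagonal, so $1\le\chi\le\max_l|\mathcal G_l|$. If $\mathbf 1^\top\mathcal L=0$, as for an undirected graph with equal $\varpi_i$, then $\chi=1$. Write $\mathbf f_t$ for the stacked vector of the $\mathbf f_{i,t}$.

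**Theorem 1.** *Assume (A3) and let $\nu=\frac12\sum_i\tau_i^2\operatorname{tr}H_i$. Then*
$$\mathbb E[U_t]\le\chi\Big(e^{-ct}U_0+(1-e^{-ct})\frac\nu c+\int_0^te^{-c(t-s)}\,\mathbb E\big[\|\mathbf f_s\|\sqrt{2U_s}\big]ds\Big).$$

*Proof.* See Appendix B.

The integral yields the coupling term of [1, Theorem 1], with a decaying kernel in place of a growing one. Suppose, as in that paper, that the entries of $\mathbf W^c_{l,s}$ have size at most $\alpha\sqrt{P_s}$ and that $0<u_s\le\sqrt{U_s}$. Put $h_1=N\max_{l,i}\sum_k|(\Theta_{l,s})_{ki}|$. Each entry of $\mathbf f_s$ then has size at most $2\delta_2\phi\alpha h_1\sqrt{P_s}/N$, so
$$\|\mathbf f_s\|\sqrt{2U_s}\le h_2U_s,\qquad h_2=\sqrt{8p/N}\;\delta_2\alpha\phi\,\frac{h_1\sqrt{P_s}}{u_s}.$$
This is the function $h_2$ of [1], with its unspecified constant made explicit.

### C. Consistency

The effect of the ridge target is measured by
$$R_t=\frac\varphi4\int_0^t\hat\beta_sb_s\|T_s-\Theta_*\|_F^2\,ds .$$

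**Theorem 2.** *Assume (A1) and (A2). Then*
$$\mathbb E[V_t]\le V_0+R_t+\varphi\int_0^t\hat\beta_s\big(P_s\operatorname{tr}\Theta_*+N\big)ds+\frac{\varkappa^2N^2}2\int_0^t\hat\beta_s^2\,ds .$$

*Proof.* See Appendix C.

The factor $P_s\operatorname{tr}\Theta_*+N$ is at most the function $C_2(s)$ of [1, Theorem 2]. The additional term $C_1(s)h(U_s)$ and the two stepsize restrictions of that theorem are not needed.

### D. Two Time-scale Systems

The constants of [1] are $A_i=\frac12\mathbf 1^\top\Upsilon_i\mathbf 1$, $G_i=\frac12\mathbf 1^\top\Xi_i\mathbf 1$, and
$$c_1=N\sqrt F\big(O+\sqrt{2/p}\,\operatorname{tr}\Theta_*\big),\qquad c_2=2P\operatorname{tr}(\Theta_*)\sqrt{N^2+NQ^2/\tilde p^2}+N .$$
When $\int_{t'}^\infty\hat\beta_s\,ds<\epsilon$ and $c'>0$, its Theorem 3 asserts that
$$\lim_{t\to\infty}\mathbb E[V_t]\le\frac{\varphi(c_1+c_2)+\varkappa^2N^2}2\int_0^{t'}\hat\beta_s\,ds,\qquad \lim_{t\to\infty}\mathbb E[U_t]\le\frac{\sum_i\tau_i^2(A_i+G_i)}{c'}. \tag{5}$$
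There $c'=2\mu\kappa+2\delta_1\lambda_2-\delta_2\alpha\phi O\sqrt P$, with $\mu$ defined as $\max_i\mu_i$ and $\kappa$ as twice our value. The corrected statement uses $\mu$ and $\kappa$ from Section III-A.

**Theorem 3.** *(a) Assume (A1), (A2), $\hat\beta_0\le1$ and $\int_{t'}^\infty\hat\beta_s\,ds<\epsilon$. Then, for any values $Q\ge0$ and $\tilde p>0$ in $c_2$,*
$$\limsup_{t\to\infty}\mathbb E[V_t]\le V_0+R_\infty+\frac{\varphi c_2+\varkappa^2N^2}2\Big(\int_0^{t'}\hat\beta_s\,ds+\epsilon\Big). \tag{6}$$

*(b) Assume (A3). For every $\eta\in(0,c)$ and $t\ge0$,*
$$\mathbb E[U_t]\le\frac{Np}2\Big(\frac{c\gamma/2+r^2/\eta}{c-\eta}+e^{-(c-\eta)t}\max_i\|\mathbf e_{i,0}\|^2\Big). \tag{7}$$

*(c) Assume (A2) and $\|\Theta_{l,t}\|_F\le O$. If $\alpha>0$ and $c':=2\mu\kappa-\delta_2\alpha\phi O\sqrt P>0$, then*
$$\limsup_{t\to\infty}\mathbb E[U_t]\le\frac{\sum_i\tau_i^2(A_i+G_i)}{c'}+\frac{2N^2p^2\delta_2\phi O\sqrt P}{\alpha c'}. \tag{8}$$

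*Proof.* See Appendix D.

The normalization $\hat\beta_0\le1$ is implicit in [1], whose proof replaces $\hat\beta_t^2$ by $\hat\beta_t$. Part (a) dispenses with $c_1$, and part (b) needs no smallness condition on $\delta_2$. The parameter choices of [1, Corollary 1] now take the following form.

**Corollary 1.** *Assume (A1)–(A3), $\hat\beta_0\le1$ and $\int_0^\infty\hat\beta_s\,ds<\infty$. Let $\zeta_1,\zeta_2>0$ and*
$$D=\int_0^\infty\hat\beta_s\Big(P\operatorname{tr}\Theta_*+N+\frac{b_s}4\|T_s-\Theta_*\|_F^2+\frac{\beta\iota^2N^2}2\Big)ds .$$
*If $\varphi D\le\zeta_1$, $\gamma\le\zeta_2/(Np)$ and $r^2\le c^2\zeta_2/(4Np)$, then*
$$\limsup_{t\to\infty}\mathbb E[V_t]\le V_0+\zeta_1,\qquad\limsup_{t\to\infty}\mathbb E[U_t]\le\zeta_2 .$$

*Proof.* See Appendix E.

A small inner error thus calls for a small task penalty as well as a small stepsize. Slow outer updates limit the growth of the outer error, but do not remove its initial value.

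## IV. Illustration

### A. A Counterexample with Two Tasks

Take $N=q=2$, $p=1$, $X_i=\Lambda_i=\mu_i=\phi_i=1$ and $\sigma_i=\iota_l=0$. Both nodes are driven by one standard Brownian motion $Z$, and both messengers hold the current estimates. With $\Pi=\frac12\mathbf 1\mathbf 1^\top$ and $b\in\{0,1\}$, set
$$\delta_2=\tfrac1{20},\quad\varphi_l=\varphi\le\tfrac12,\quad\hat\beta_t=\tfrac14e^{-t},\quad b_t=be^{-t}/\varphi,\quad T=\tfrac12(I+\Pi).$$
Let $\mathbf W^*=(1+\delta_2)[1,-1]$, $\mathbf W_0=[1,-1]$ and $\Theta_{l,0}=\frac12I$. The solution of (2)–(3) is
$$\mathbf W_t=[x_t+1,\;x_t-1],\qquad\Theta_{l,t}=\tfrac12(I-\Pi)+\theta_t\Pi,$$
where $x_0=0$, $\theta_0=\frac12$, and
$$dx_t=-x_t\,dt+\sqrt\gamma\,dZ_t,\qquad\dot\theta_t=\hat\beta_t\big(\varphi/\theta_t+be^{-t}(1-\theta_t)\big).$$
This follows by substitution, using $S_{l,t}=2(I-\Pi)$ and $\mathbf f_t=\delta_2(1,-1)^\top$. While $\theta_t\in[\frac12,1]$ we have $0<\dot\theta_t\le\frac32\hat\beta_t$. Hence $\theta_t\in[\frac12,\frac78]$ for all $t$.

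For $\Theta_*=I$ or $\Theta_*=\frac12I$, the bounds assumed in [1] hold with $O=4$, $Q=3$, $F=1$, $P=2$, $\tilde p=1$ and $\alpha=3$. Its stepsize restrictions,
$$2\hat\beta_t|\operatorname{tr}(\Theta_{l,t}-T)|<\operatorname{tr}\Theta_{l,t},\qquad 3N\sqrt F\hat\beta_t\le2\operatorname{tr}\Theta_{l,t},$$
also hold. For either definition of $\kappa$ and any $\lambda_2\ge0$, we have $c'\ge2-\frac35\sqrt2>1$.

*The bias is needed.* Here $U_t=x_t^2+\delta_2^2$, so $\mathbb E[U_t]\to\gamma/2+\delta_2^2$. The second bound in (5) equals $\gamma/c'<\gamma$. For $\gamma=0.001$, the limit is $0.003$ and the bound fails. In comparison, (7) with $\eta=1$ gives the long-run bound $\gamma+\delta_2^2$, whose bias term is exact.

*The initial error is needed.* Take $b=0$ and $\Theta_*=I$. Then $V_t\ge\frac18$ for all $t$. The first bound in (5) is at most $\varphi(c_1+c_2)/8$, so it fails for small $\varphi$.

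*The ridge term is needed.* Take $b=1$ and $\Theta_*=\frac12I$, so that $V_0=0$. From $\frac d{dt}(1-\theta_t)\le-\frac14e^{-2t}(1-\theta_t)$ we get
$$\lim_{t\to\infty}V_t\ge\tfrac18\big(1-e^{-1/8}\big)^2.$$
This is independent of $\varphi$, so (5) again fails for small $\varphi$.

*The tail is needed.* For $b=0$ and $\Theta_*=\frac12I$, we have $V_0=R_\infty=0<\lim_tV_t$. The admissible choice $t'=0$, $\epsilon=1$ makes the first bound in (5) zero.

### B. A Network with Common Noise

On any graph, take $X_i=\Lambda_i=I$ and $\sigma_i=\delta_2=0$. Let $\mu_i$ and $\mathbf e_{i,0}$ be constant on each group. Members of a group then follow the same path $d\mathbf e_i=-\mu_i\mathbf e_i\,dt+\sqrt{\gamma\mu_i}\,dZ$, whatever the value of $\delta_1$. With $\bar\mu=\frac1N\sum_i\mu_i$,
$$\lim_{t\to\infty}\mathbb E[U_t]=\frac{Np\gamma}4=\frac{\sum_i\tau_i^2(A_i+G_i)}{2\bar\mu}.$$
No denominator larger than $2\bar\mu$ is valid. This rules out a positive term $\delta_1\lambda_2$, the doubled $\kappa$, and the choice $\mu=\max_i\mu_i$. The example attains the long-run bound given by (7) as $\eta\downarrow0$.

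### C. The Finite-Time Constants

Theorem 1 has $\nu$ where [1] has $\sum_i\tau_i^2(A_i+G_i)$. If $\delta_2=U_0=0$, the initial slope of $\mathbb E[U_t]$ is exactly $\nu$. For $H_i=\left(\begin{smallmatrix}2&-1\\-1&2\end{smallmatrix}\right)$, this is twice the printed constant.

The factor $\chi$ is also needed. Take $\gamma=\delta_2=0$, $\delta_1>0$ and $p=H_i=\mu_i=\varpi_i=1$. Let the only consensus edges be $a_{i1}=1$ for $2\le i\le n$, and let the only initial error be $\mathbf e_{1,0}=1$. Then $\mathbf e_{1,t}=e^{-t}$ and $\mathbf e_{i,t}=e^{-t}(1-e^{-\delta_1t})$ for $2\le i\le n$. Therefore $e^{ct}U_t/U_0\to n=\chi$.

## V. Conclusion

The corrected DAMTL bounds follow from one second-moment inequality for the nodes and one sign argument for the messengers. On any directed network, the long-run inner error is $O(\gamma+r^2)$. Without the task penalty it is at most $Np\gamma/4$, and this value is attained. With integrable outer stepsizes, the precision error remains bounded in expectation but need not tend to zero.

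## VI. Appendix

### A. Preliminary

We use Itô's product rule for continuous semimartingales, $d(XY)=X\,dY+Y\,dX+d[X,Y]$; see [8]. Time indices are omitted where no confusion arises.

**Lemma 1.** *Under (A3), the matrices $K_i(t)=\mathbb E[\mathbf e_{i,t}\mathbf e_{i,t}^\top]$ are locally Lipschitz, and for almost every $t$,*
$$\dot K_i\preceq\mu_i(\gamma H_i-H_iK_i-K_iH_i)+\sum_j\omega_{ij}(K_j-K_i)-\mathbb E[\mathbf e_i\mathbf f_i^\top+\mathbf f_i\mathbf e_i^\top]. \tag{9}$$

*Proof.* System (3) is linear with constant coefficients and a forcing term bounded in $L^2$. By variation of constants, its second moments are locally bounded. Hence, in the product rule for $\mathbf e_i\mathbf e_i^\top$, the stochastic integrals have mean zero and the expected drift is locally bounded. The quadratic variation contributes $\tau_i^2H_i=\gamma\mu_iH_i$. This gives (9) with equality, except that $\mathbb E[\mathbf e_i\mathbf e_j^\top+\mathbf e_j\mathbf e_i^\top]-2K_i$ stands in place of $K_j-K_i$. The latter exceeds the former by $\mathbb E[(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)^\top]\succeq0$. ∎

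### B. Proof of Theorem 1

Let $z_i=\frac12\operatorname{tr}K_i$ and $g_i=\frac12\tau_i^2\operatorname{tr}H_i+\mathbb E[\|\mathbf e_i\|\|\mathbf f_i\|]$. Since $\operatorname{tr}(H_iK_i)\ge\kappa\operatorname{tr}K_i$, the trace of (9) gives $\dot z\le-(cI+\mathcal L)z+g$ componentwise. Multiply this inequality at time $s$ by the entrywise nonnegative matrix $e^{-(t-s)(cI+\mathcal L)}$ and integrate:
$$z(t)\le e^{-ct}e^{-t\mathcal L}z(0)+\int_0^te^{-c(t-s)}e^{-(t-s)\mathcal L}g(s)\,ds .$$
Now sum the components. The vectors $z(0)$ and $g$ are nonnegative, the column sums are at most $\chi$, and $\sum_ig_i\le\nu+\mathbb E[\|\mathbf f\|\sqrt{2U}]$ by Cauchy–Schwarz. ∎

### C. Proof of Theorem 2

Fix a group, and let $\langle\cdot,\cdot\rangle$ be the Frobenius inner product. A product of two positive semidefinite matrices has nonnegative trace, so (A1) gives
$$\langle\Theta_*-\Theta,\,S-\Theta^{-1}\rangle=\operatorname{tr}(\Theta_*S)+N-\operatorname{tr}(\Theta S)-\operatorname{tr}(\Theta_*\Theta^{-1})\le\operatorname{tr}(\Theta_*S)+N .$$
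The inequality $4\langle X,Y\rangle\le\|X+Y\|_F^2$ gives
$$\langle\Theta_*-\Theta,\,\Theta-T\rangle\le\tfrac14\|T-\Theta_*\|_F^2.$$
By (2) and the product rule, $\frac12\|\Theta_t-\Theta_*\|_F^2$ is therefore at most
$$\tfrac12\|\Theta_0-\Theta_*\|_F^2+\int_0^t\Big[\varphi\hat\beta_s\Big(\operatorname{tr}(\Theta_*S_s)+N+\frac{b_s}4\|T_s-\Theta_*\|_F^2\Big)+\frac{\varkappa^2N^2}2\hat\beta_s^2\Big]ds$$
plus a local martingale starting at zero.

Stop along a localizing sequence and take expectations. The squared norm and the integrand are nonnegative, so Fatou's lemma removes the stopping. By (A2), $\mathbb E\operatorname{tr}(\Theta_*S_s)\le P_s\operatorname{tr}\Theta_*$. Averaging over the groups completes the proof. ∎

### D. Proof of Theorem 3

(a) Put $y=P\operatorname{tr}\Theta_*$. Since $\Sigma\preceq PI$, we have $y\ge N\ge2$, and so $y+N\le Ny\le c_2/2$. Insert this and $\hat\beta_s^2\le\hat\beta_s$ in Theorem 2, and let $t\to\infty$.

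(b) Define
$$\psi(t)=\max_i\max_{\|v\|=1}v^\top K_i(t)v,\qquad\psi_*=\frac{c\gamma/2+r^2/\eta}{c-\eta}\ge\frac\gamma2 .$$
The function $\psi$ is locally Lipschitz. Fix a time $t$ at which $\psi$ and all $K_i$ are differentiable and (9) holds, and choose a maximizing pair $(i,v)$. The nonnegative function $s\mapsto\psi(s)-v^\top K_i(s)v$ vanishes at $t$, so $\dot\psi=v^\top\dot K_iv$ there. Moreover,
$$K_iv=\psi v,\qquad v^\top(K_j-K_i)v\le0,\qquad\big|\mathbb E[(v^\top\mathbf e_i)(v^\top\mathbf f_i)]\big|\le r\sqrt\psi .$$
Whenever $\psi>\psi_*$, inequality (9) thus gives
$$\begin{aligned}\dot\psi&\le-2\mu_i(v^\top H_iv)\Big(\psi-\frac\gamma2\Big)+2r\sqrt\psi\\&\le-c\Big(\psi-\frac\gamma2\Big)+\eta\psi+\frac{r^2}\eta=-(c-\eta)(\psi-\psi_*).\end{aligned}$$
Hence $e^{(c-\eta)t}\max\{\psi(t)-\psi_*,0\}$ is nonincreasing, and $\psi(t)\le\psi_*+e^{-(c-\eta)t}\psi(0)$. Since $\mathbb E[U_t]=\frac12\sum_i\operatorname{tr}K_i\le\frac{Np}2\psi(t)$, we obtain (7).

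(c) By (1), $A_i+G_i=\frac12\mathbf 1^\top H_i\mathbf 1\ge p\kappa/2$. Therefore $Npc\gamma/4\le\sum_i\tau_i^2(A_i+G_i)$. If $\delta_2>0$, take $\eta=\delta_2\alpha\phi O\sqrt P$ in (7), so that $c-\eta=c'$. Applying (4) and letting $t\to\infty$ gives (8). If $\delta_2=0$, then $r=0$, and we let $t\to\infty$ and then $\eta\downarrow0$. ∎

### E. Proof of Corollary 1

Since $\varkappa^2\le\iota^2\beta\varphi$, Theorem 2 gives $\mathbb E[V_t]\le V_0+\varphi D$. Taking $\eta=c/2$ in (7) gives $\limsup_t\mathbb E[U_t]\le Np\gamma/2+2Npr^2/c^2\le\zeta_2$. ∎

### F. Relation of (A1) to the Original Assumptions

This subsection only compares hypotheses. Suppose that $M_l$ has independent standard Brownian entries, that the bounds $O$ and $Q$ hold almost surely, and that $\Theta_{l,0}$ is symmetric positive definite.

Subtracting the transpose of (2) from (2) cancels $S$ and $T$. It follows that the Gaussian matrix $\varkappa_l\int_0^t\hat\beta_s\,d(M_{l,s}-M_{l,s}^\top)$ is bounded. As $N\ge2$, this forces $\varkappa_l\hat\beta_s=0$ almost everywhere. Thus the almost-sure bounds of [1] exclude nonzero outer noise, which is why we allow a more general $M_l$.

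Along each path, $\Theta_l$ and $\Theta_l^\top$ now solve the same ordinary differential equation with the same initial value. Its right side is locally Lipschitz on invertible matrices, so the two coincide. A continuous path of invertible symmetric matrices has constant signature, which proves (A1). ∎
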